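# Decentralized Saddle Point Problems with Movable Data via Multilevel Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz convex-concave saddle point problems with global and local variables on a network of $m$ nodes, when the data defining each local objective fit into one message. Wasserstein barycenters are an example, since a node's data is one histogram. The known lower bound of order $\sqrt\chi/\varepsilon$ communication rounds assumes that data stay in place, so it does not cover such problems. We determine their round complexity on every vertex-transitive network, up to logarithms and an arbitrarily small power of the diameter $D$. On the two-dimensional torus it is $\min\{m,\,D+\sqrt{D/\varepsilon}\}$. In every dimension from three on it is $\min\{m,\,D+\varepsilon^{-2/3}\}$. The algorithm stores nested samples of the data in nested balls of the network, and it works in the Euclidean and entropic setups. The lower bound holds for randomized algorithms with arbitrary messages. We apply the algorithm to Wasserstein barycenters.

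## 1. Introduction

The communication complexity of decentralized optimization is usually expressed through the condition number $\chi$ of a gossip matrix. For Lipschitz convex objectives in the Euclidean setup, accuracy $\varepsilon$ takes $\Theta(\sqrt\chi/\varepsilon)$ rounds [2, 3]. Rogozin et al. [1] obtained bounds of the same order for smooth saddle point problems with global and local variables. Their algorithm admits non-Euclidean prox-functions, and its main application is the Wasserstein barycenter (WB) problem.

These lower bounds allow only node $i$ to evaluate the $i$-th objective. In the WB problem, however, that objective is determined by one histogram, which has the size of one iterate. Sending the whole objective to a neighbor costs as much as one gossip step. This raises a question: *how many rounds does a given network need if local objectives can travel as cheaply as iterates?*

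It is known that extra data can replace communication. Lee et al. [4] give machines additional samples in order to run a variance-reduced method. The closest work is by Jin et al. [5]. For smooth strongly convex finite sums with condition number $\kappa$, they show that $\tilde O(s)$ reusable samples and $\tilde O(\sqrt{\kappa/s})$ full gradients suffice. With Moreau smoothing and one coordinator that collects the samples, this trade-off leads to about $D+(D/\varepsilon)^{2/3}$ rounds for Euclidean minimization. Tyurin [6] gives graph-dependent optimal bounds under bandwidth constraints for stochastic nonconvex problems, with data that stay in place.

We show that one coordinator is polynomially suboptimal. A large ball in the network can import more data than a single node, and a small ball can aggregate vectors faster. An optimal method uses balls of many sizes at once. Table 1 gives examples.

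| Network | $\sqrt\chi/\varepsilon$ | Movable data (this work) |
|---|---|---|
| Ring | $D/\varepsilon$ | $D$ |
| Torus of dimension 2 | $D/\varepsilon$ | $\min\{m,\ D+\sqrt{D/\varepsilon}\}$ |
| Torus of fixed dimension $\ge3$ | $D/\varepsilon$ | $\min\{m,\ D+\varepsilon^{-2/3}\}$ |
| Hypercube | $1/\varepsilon$ | $\min\{m,\ \varepsilon^{-2/3}\}$ |

*Table 1. Communication rounds. The last column is both an upper and a lower bound, up to logarithms and a factor $D^{1/J}$ with any fixed $J$.*

For instance, on the two-dimensional torus with $\varepsilon=1/D$, the gossip bound is $D^2$, the one-coordinator bound is $D^{4/3}$, and ours is $D^{1+1/J}$.

Several tools come from earlier work. We use the proximal method of multipliers [7] with a shifted form of Sherman's regularizer [8], which was applied to barycenters in [9]. The sampled subproblems have the linear correction of [10, 11] and are analyzed by stability [12]. Samples are reused as in [5], through the random rounding of Saks and Zhou [13]. The lower bound combines the chains of Woodworth and Srebro [14] with a data-dependent order of access, as in Chung, Ho and Sun [15], and with time-dependent cuts (compare [16]).

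**Contribution.**

- We give a multilevel algorithm for non-smooth saddle point problems with local variables. Its round complexity on any graph is bounded through a max-flow quantity that we call the gathering profile (Theorem 3.5).
- We prove a lower bound on any graph through the same profile (Theorem 4.1). The two bounds match on all vertex-transitive graphs, up to the factors stated above (Corollary 4.2).
- We obtain the upper bounds of Table 1 for the WB problem, with polylogarithmic dependence on the support size (Corollary 5.1).

**Paper organization.** Section 2 states the problem and the model. Section 3 presents the algorithm and its analysis. Section 4 gives the lower bound, and Section 5 treats barycenters. The appendices contain the routing estimates and the proof of the lower bound.

**Notation.** The symbol $\odot$ and powers of vectors act coordinatewise. A *list* $I$ is a finite sequence of nodes, possibly with repetitions, and $\mathbb E_I$ is the average over its entries $i$. We write $U(o,\ell)$ for the ball of radius $\ell$ around node $o$. The total dimension of the global variables is $n$. We assume $m,n\ge2$ and $\varepsilon\le1/4$, and put $P=mn/\varepsilon$. The notation $\tilde O$ hides powers of $\log P$. In upper bounds, these powers and the constants may depend on the fixed number of levels $J$.

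## 2. Problem statement

As in [1], we consider
$$\min_{x\in\mathcal X,\ p_i\in\mathcal P_i}\ \max_{y\in\mathcal Y,\ q_i\in\mathcal Q_i}\ f(x,\mathbf p,y,\mathbf q)=\frac1m\sum_{i=1}^m f_i(x,p_i,y,q_i).\tag{1}$$

**Assumption 2.1.**

1. Each of $\mathcal X,\mathcal Y$ is a closed convex subset of either the Euclidean unit ball, with the $\ell_2$-norm, or the probability simplex, with the $\ell_1$-norm. The sets $\mathcal P_i,\mathcal Q_i$ are convex and compact.
2. Each $f_i$ is continuous, convex in $(x,p_i)$ and concave in $(y,q_i)$.
3. Each $f_i$ is $1$-Lipschitz in $x$ and in $y$ with respect to these norms.

A point is an *$\varepsilon$-solution* if its duality gap
$$\max_{y,\mathbf q}f(\hat x,\hat{\mathbf p},y,\mathbf q)-\min_{x,\mathbf p}f(x,\mathbf p,\hat y,\hat{\mathbf q})$$
is at most $\varepsilon$.

### 2.1. Decentralized setup with movable data

The network is a connected undirected graph $\mathcal G$ with $m$ nodes and diameter $D$.

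**Assumption 2.2.**

1. Node $i$ starts with a *record* $\theta_i\in\{0,1\}^B$, where $B\ge n$. The record determines $f_i,\mathcal P_i,\mathcal Q_i$.
2. In each round, every node sends an arbitrary $B$-bit message to each neighbor.
3. Objectives are accessed through a common oracle. Between rounds, any node may submit any string $\theta$. It receives, for the objective of $\theta$, either a value and a subgradient at a chosen point or a local response (a proximal step, defined in Section 2.3).
4. All nodes know $\mathcal G,\mathcal X,\mathcal Y$ and share random bits. At the end, all nodes output the same $(\hat x,\hat y)$, and node $i$ outputs $(\hat p_i,\hat q_i)$.

### 2.2. The gathering profile

Place one packet at every node. Let each edge carry one packet per round in each direction.

**Definition 2.3.** The *gathering profile* $\sigma_o(\ell,T)$ is the largest number of packets that can be in $U(o,\ell)$ after $T$ rounds. Put
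$$\Gamma_o(T)=\max\left\{\frac{\ell+1}{\sqrt{\sigma_o(\ell,T)}}\ :\ \ell\ge0,\ \sigma_o(\ell,T)\le \frac m6\right\},$$
with $\max\varnothing=0$.

The function $\Gamma_o$ is nonincreasing. On a vertex-transitive graph it does not depend on $o$, and we define
$$T_{\mathcal G}(\varepsilon)=\min\{T\ge D:\ \Gamma(T)\le\varepsilon T\}.\tag{2}$$

Let $\mathrm{rt}(\mathcal G)\ge D$ be the number of rounds needed to route the packets according to a worst-case permutation. On vertex-transitive graphs, $\mathrm{rt}(\mathcal G)=O(D+\log m)$ (Appendix A).

### 2.3. Reformulation and local responses

Write $w=(x,y)\in\mathcal K=\mathcal X\times\mathcal Y$. Give objective $i$ a copy $v_i=(x_i,y_i)$ of $w$, and a multiplier $z_i=(z_i^x,z_i^y)$ for the constraint $v_i=w$. The multiplier lies in $\mathcal Z$, the product of the two dual unit balls. In particular, $\|z_i\|_\infty\le1$.

For each coordinate $k$, define:

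- in a Euclidean block, $h_k=1$, $d_k=w_k^2/2$ and $\iota_k=0$;
- in a simplex block, $h_k=w_k+1/n$, $d_k=h_k\ln h_k$ and $\iota_k=1$.

Put $d=\sum_kd_k$ and $\|e\|_w^2=\langle h(w),e^2\rangle$. For $u=(w,z)$ and $u'=(w',z')$, let
$$r(u)=3d(w)+\tfrac12\|z\|_w^2,\qquad \Phi(u,u')=\sum_k\left[\frac{(w_k-w'_k)^2}{\bar h_k}+\bar h_k(z_k-z'_k)^2\right],$$
where $\bar h=(h(w)+h(w'))/2$. Let $V(u,u')=r(u)-r(u')-\langle\nabla r(u'),u-u'\rangle$. Fix $w^0\in\mathcal K$ and put $u^0=(w^0,0)$.

**Lemma 2.4.** On $\mathcal K\times\mathcal Z$ the following hold.

1. $\frac12\|w-w'\|_2^2+\frac1n\|z-z'\|_2^2\le\Phi(u,u')\le32$.
2. $\Phi(u,u'')\le C_0(\Phi(u,u')+\Phi(u',u''))$ with an absolute constant $C_0$.
3. $\langle\nabla r(u)-\nabla r(u'),u-u'\rangle\ge\frac12\Phi(u,u')$. Hence $V(u,u')\ge\frac18\|w-w'\|_2^2$.
4. $V(u,u^0)\le R^2$ for some $R^2=O(\log n)$.

*Proof.* Write $\Delta$ for differences and a bar for midpoints. Part 1 follows from $1/n\le h_k\le2$ and from the bounds $|\Delta w_k|\le2\bar h_k$ and $\sum_k\bar h_k\le2$ in a simplex block.

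For part 2, take a simplex coordinate and put $\alpha=\sqrt h$. Then
$$\Delta w=2\bar\alpha\,\Delta\alpha,\qquad \bar h/2\le\bar\alpha^2\le\bar h,\qquad \Delta(\alpha z)=\bar\alpha\,\Delta z+\bar z\,\Delta\alpha.$$
So its term in $\Phi$ is within constant factors of the squared Euclidean distance $(\Delta\alpha)^2+(\Delta(\alpha z))^2$. The Euclidean terms are already squared distances.

For part 3, a simplex coordinate contributes
$$3\Delta w\,\Delta\ln h+\bar h(\Delta z)^2+2\bar z\,\Delta w\,\Delta z.$$
Now use $\Delta w\,\Delta\ln h\ge(\Delta w)^2/\bar h$ and $2|\Delta w\,\Delta z|\le2(\Delta w)^2/\bar h+\frac12\bar h(\Delta z)^2$. A Euclidean coordinate contributes $3(\Delta w)^2+(\Delta z)^2$.

For part 4, note that $V(u,u^0)\le3\langle\nabla d(w)-\nabla d(w^0),w-w^0\rangle+2$ and $|\Delta\ln h_k|\le\ln(n+1)$. ∎

Fix $w\in\mathcal K$, $b_i\in\mathbb R^n$ and a step $\rho\ge1$. Split $\frac12\|z\|_w^2-\langle b_i,z\rangle$ by blocks as $\psi^x(z^x)+\psi^y(z^y)$. A *local response* is a saddle point of
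$$f_i(x_i,p_i,y_i,q_i)+\langle z^x,x-x_i\rangle-\rho^{-1}\psi^x(z^x)-\langle z^y,y-y_i\rangle+\rho^{-1}\psi^y(z^y),$$
minimized over $(x_i,p_i,z^y)$ and maximized over $(y_i,q_i,z^x)$. It exists by the minimax theorem. Its optimality conditions say that, for all feasible primed arguments,
$$f_i(x_i,p_i,y',q')-f_i(x',p',y_i,q_i)\le\langle z_i,v_i-w'\rangle,\tag{3}$$
$$\langle\rho(v_i-w)+\nabla_zr(w,z_i)-b_i,\ z_i-z'\rangle\le0.\tag{4}$$
Adding (3) for two responses of the same objective, with any parameters, gives
$$\langle z_i-z_i',v_i-v_i'\rangle\ge0.\tag{5}$$

For fixed $b_i$ and $\rho$, write $z_i(w)$ for the multiplier of the response, and set
$$g_i(w)=\rho z_i(w)+\tfrac12\iota\odot z_i(w)^2,\qquad H_i(w)=g_i(w)+3\nabla d(w).$$
Thus $H_i=\rho z_i+\nabla_wr(w,z_i)$. Let $\Phi_i(w,w')$ be the value of $\Phi$ at $(w,z_i(w))$ and $(w',z_i(w'))$, and put $\Phi_I=\mathbb E_I\Phi_i$.

**Lemma 2.5.** The map $z_i$ is single-valued and $6\rho n$-Lipschitz in $\ell_2$. Moreover,
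$$\langle H_i(w)-H_i(w'),w-w'\rangle\ge\tfrac12\Phi_i(w,w'),\tag{6}$$
$$\|g_i(w)-g_i(w')\|_w^2\le8\rho^2\Phi_i(w,w'),\qquad\|g_i(w)-g_i(w')\|_\infty\le4\rho.\tag{7}$$

*Proof.* Add (4) for two responses and use (5). This gives $\rho\langle\Delta z,\Delta w\rangle\ge\langle\Delta\nabla_zr,\Delta z\rangle$, so (6) follows from Lemma 2.4(3).

Coordinatewise, $|\Delta g_i|\le2\rho|\Delta z|$ and $h(w)\le2\bar h$. This proves (7).

Finally, (6) implies $\frac1{2n}\|\Delta z\|_2^2\le(2\rho\|\Delta z\|_2+3n\|\Delta w\|_2)\|\Delta w\|_2$. This gives uniqueness and the Lipschitz bound. ∎

For a list $I$, vectors $b=(b_i)$ and $c\in\mathbb R^n$, the subproblem $\mathrm{VI}(I,\rho,b,c)$ asks for $w\in\mathcal K$ whose *residual*
$$\max_{w'\in\mathcal K}\langle\mathbb E_IH_i(w)-c,\ w-w'\rangle$$
is zero. Its operator is continuous and strongly monotone, so it has exactly one solution.

## 3. Multilevel algorithm

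The algorithm alternates two reductions. A subproblem with step $\rho$ reduces to $\tilde O(1)$ subproblems on samples of size $\tilde O(\rho^2)$. It also reduces to $\tilde O(\rho/\rho')$ subproblems with a smaller step $\rho'$. Smaller steps are therefore more numerous, but their data fit into a smaller ball, where communication is faster.

### 3.1. Algorithm

Fix a node $o$ and integers $T,J\ge1$. Let $\ell_*\le D$ be the least radius with $\sigma_o(\ell_*,T)>m/6$. Assume for now that $\ell_*\ge1$. For $0\le j\le J$ put
$$\ell_j=\lfloor(\ell_*+1)^{j/J}\rfloor-1,\qquad U_j=U(o,\ell_j),\qquad\rho_j=\min\left\{\sqrt{\sigma_o(\ell_j,T)},\ 1/\varepsilon\right\}.$$
Set $\lambda_j=\rho_{j-1}/\rho_j$ for $1\le j<J$, and $\lambda_J=0$.

Draw a tree of lists once. Its root, at level $J$, is $(1,\dots,m)$. A list at level $j\ge1$ has $O(\log P)$ children. Each child consists of $O(\rho_{j-1}^2\log P)$ entries of its parent, taken at independent uniform positions. The records of all lists at level $j$ are stored in $U_j$.

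The proximal iteration uses the data
$$c^t=\lambda c+(1-\lambda)\,\mathbb E_I\nabla_wr(u_i^t),\qquad b_i^t=\lambda b_i+(1-\lambda)\nabla_zr(u_i^t).\tag{8}$$

Let $\mathrm{Round}(w)$ be the Euclidean projection onto $\mathcal K$ of $\delta\lfloor w/\delta+\omega\rfloor$, where $\omega$ is a fresh uniform point of $[0,1)^n$. It moves a point of $\mathcal K$ by at most $\delta\sqrt n$. With a common shift $\omega$, two points $w,w'$ are rounded differently with probability at most $\|w-w'\|_1/\delta$. Each procedure at each level has its own mesh $\delta=P^{-O(1)}$.

> **Algorithm 1.** Multilevel proximal method
>
> **Main.** Deliver the records and run $\mathrm{Prox}_J((1,\dots,m),0,0)$. Broadcast its iterates $w^1,\dots,w^{N_J}$ to all nodes. Node $i$ recomputes its responses and outputs the averages of $w^t,p_i^t,q_i^t$ over $t$.
>
> **$\mathrm{Prox}_0(I,b,c)$.** Node $o$ solves $\mathrm{VI}(I,\rho_0,b,c)$ locally to high accuracy.
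>
> **$\mathrm{Prox}_j(I,b,c)$, $j\ge1$.** Set $u_i^0=u^0$. For $t=0,\dots,N_j-1$:
> 1. Form $(b^t,c^t)$ by (8) with $\lambda=\lambda_j$.
> 2. Broadcast $w^{t+1}=\mathrm{Round}(\mathrm{Sample}_j(I,b^t,c^t))$ in $U_j$.
> 3. Set $u_i^{t+1}=(w^{t+1},z_i(w^{t+1}))$, using the parameters $b_i^t,\rho_{j-1}$.
>
> Return $w^{N_j}$.
>
> **$\mathrm{Sample}_j(I,b,c)$.** Set $\tilde w=w^0$. For each child $I'$ of $I$ in turn:
> 1. Compute $c'=c+\mathbb E_{I'}g_i(\tilde w)-\mathbb E_Ig_i(\tilde w)$, using the parameters $b_i,\rho_{j-1}$.
> 2. Broadcast the new point $\tilde w=\mathrm{Round}(\mathrm{Prox}_{j-1}(I',b,c'))$ in $U_j$.
>
> Return $\tilde w$.

Node $o$ keeps the vectors $c$. Averages are collected along a shortest-path tree of $U_j$, after each term is rounded deterministically to the mesh $\delta$. So a broadcast or an average at level $j$ takes $\tilde O(\ell_j)$ rounds.

The vectors $b_i$ are never sent. They depend only on $\theta_i$ and on the points broadcast by the enclosing calls. Since the balls are nested, every node that needs $b_i$ has heard those points.

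### 3.2. The two reductions

**Lemma 3.1.** Fix $\rho\ge1$ and $\lambda\in[0,1]$. Starting from $u_i^0=u^0$, define $(b^t,c^t)$ by (8). Let $w^{t+1}$ have residual at most $\kappa$ in $\mathrm{VI}(I,\rho,b^t,c^t)$, and let $u_i^{t+1}=(w^{t+1},z_i^{t+1})$ come from the corresponding responses.

1. If $\lambda>0$ and $w^*$ solves $\mathrm{VI}(I,\rho/\lambda,b,c)$, then $\|w^N-w^*\|_2^2\le8\big((1-\lambda)^NR^2+\kappa/\lambda\big)$.
2. If $\lambda=0$ and $I=(1,\dots,m)$, then the average of $(w^t,\mathbf p^t,\mathbf q^t)$ over $t=1,\dots,N$ has duality gap at most $R^2/(\rho N)+\kappa/\rho$.

*Proof.* Write $+$ for the index $t+1$. Take any $u_i'=(w',z_i')$ with a common $w'$. Adding the residual bound to the average of (4) gives
$$\mathbb E_I\Big[\rho\langle z_i^+,v_i^+-w'\rangle+\rho\langle z_i',w^+-v_i^+\rangle+\langle\nabla r(u_i^+)-(c^t,b_i^t),u_i^+-u_i'\rangle\Big]\le\kappa.\tag{9}$$
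Since $w^+-w'$ does not depend on $i$, we may replace $(c^t,b_i^t)$ here by $\lambda(c,b_i)+(1-\lambda)\nabla r(u_i^t)$. The three-point identity gives
$$\langle\nabla r(u_i^+)-\nabla r(u_i^t),u_i^+-u_i'\rangle\ge V(u_i',u_i^+)-V(u_i',u_i^t).\tag{10}$$

For part 1, let $u_i^*$ correspond to $w^*$, and put $u_i'=u_i^*$ in (9). Add $\lambda$ times the analogue of (9) for the exact solution, tested at $u_i^+$. The terms containing $\rho$ sum to $\rho\langle z_i^+-z_i^*,v_i^+-v_i^*\rangle$, which is nonnegative by (5). Hence
$$\mathbb E_I\langle\nabla r(u_i^+)-(1-\lambda)\nabla r(u_i^t)-\lambda\nabla r(u_i^*),\ u_i^+-u_i^*\rangle\le\kappa.$$
By (10) and convexity of $r$,
$$\mathbb E_IV(u_i^*,u_i^+)\le(1-\lambda)\,\mathbb E_IV(u_i^*,u_i^t)+\kappa.$$
Iterate this inequality and apply Lemma 2.4.

For part 2, insert (3) and (10) into (9), and average over $t$. With hats denoting time averages, convexity and concavity give
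$$\mathbb E_I\big[f_i(\hat x_i,\hat p_i,y',q_i')-f_i(x',p_i',\hat y_i,\hat q_i)+\langle z_i',\hat w-\hat v_i\rangle\big]\le\frac{R^2}{\rho N}+\frac\kappa\rho.$$
Choose $z_i'$ so that the inner product equals $\|\hat x-\hat x_i\|+\|\hat y-\hat y_i\|$. By the Lipschitz assumption, the left side is then at least $f(\hat x,\hat{\mathbf p},y',\mathbf q')-f(x',\mathbf p',\hat y,\hat{\mathbf q})$. ∎

The second reduction needs a perturbation bound in the local norm.

**Lemma 3.2.** Let $w$ solve $\mathrm{VI}(I,\rho,b,c)$ and let $w'$ solve $\mathrm{VI}(I,\rho,b,c+e)$. If $\|e\|_\infty\le1/2$, then $\Phi_I(w,w')\le8\|e\|_{w'}^2$.

*Proof.* By (6) and the two variational inequalities,
$$\tfrac12\Phi_I\le\langle e,w'-w\rangle\le\langle\bar h,e^2\rangle+\tfrac14\Phi_I.$$
In a simplex coordinate, $\bar h\le h(w')+\frac12|\Delta w|\le h(w')+\frac14(\bar h+(\Delta w)^2/\bar h)$. Thus $\bar h\le\frac43h(w')+\frac13(\Delta w)^2/\bar h$, which also holds in Euclidean coordinates. Therefore
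$$\Phi_I\le4\langle\bar h,e^2\rangle\le\tfrac{16}3\|e\|_{w'}^2+\tfrac13\Phi_I.\qquad∎$$

**Lemma 3.3.** There is an absolute constant $C_1$ with the following property. Let $w^*$ solve $\mathrm{VI}(I,\rho,b,c)$, and fix $\tilde w\in\mathcal K$ and $\delta\le1/2$. Let $I'=(i_1,\dots,i_s)$ consist of $s\ge C_1\rho^2\ln(n/\delta)$ independent uniform draws from $I$. Let $\hat w$ solve $\mathrm{VI}(I',\rho,b,c')$, where $c'=c+\mathbb E_{I'}g_i(\tilde w)-\mathbb E_Ig_i(\tilde w)$. Then
$$\mathbb E\,\Phi_I(\hat w,w^*)\le\tfrac12\Phi_I(\tilde w,w^*)+\delta.$$

*Proof.* Put $A=\Phi_I(\tilde w,w^*)$, $X=\mathbb E\,\Phi_{I'}(\hat w,w^*)$ and $Y=\mathbb E\,\Phi_I(\hat w,w^*)$.

We first bound $X$. The point $w^*$ solves $\mathrm{VI}(I',\rho,b,c'+e)$ with
$$e=(\mathbb E_{I'}-\mathbb E_I)\big[g_i(w^*)-g_i(\tilde w)\big].$$
By (7), $\mathbb E\|e\|_{w^*}^2\le8\rho^2A/s$. By (7) and Hoeffding's inequality, $\|e\|_\infty>1/2$ with probability at most $2n\exp(-s/(128\rho^2))$. Lemma 3.2 and the bound $\Phi\le32$ give
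$$X\le64\rho^2A/s+64n\exp\big(-s/(128\rho^2)\big).\tag{11}$$

Next, replace $i_1$ by an independent draw $i_0$, both in the list and in $c'$. Call the resulting solution $\check w$. It also solves $\mathrm{VI}(I',\rho,b,c'+e')$ with
$$e'=\tfrac1s\big[g_{i_1}(\check w)-g_{i_1}(\tilde w)-g_{i_0}(\check w)+g_{i_0}(\tilde w)\big].$$
Here $\|e'\|_\infty\le8\rho/s\le1/2$. By Lemma 3.2 and (7),
$$\Phi_{i_1}(\hat w,\check w)\le s\,\Phi_{I'}(\hat w,\check w)\le\frac{128\rho^2}s\big[\Phi_{i_1}(\check w,\tilde w)+\Phi_{i_0}(\check w,\tilde w)\big].$$

By independence and symmetry,
$$Y=\mathbb E\,\Phi_{i_1}(\check w,w^*),\qquad X=\mathbb E\,\Phi_{i_1}(\hat w,w^*)=\mathbb E\,\Phi_{i_0}(\check w,w^*).$$
Lemma 2.4(2) now yields
$$Y\le C_0X+\frac{128C_0^2\rho^2}s\,(Y+X+2A).$$
Together with (11), this proves the claim for large $C_1$. ∎

### 3.3. Main result

The tree of lists is used many times, so later subproblems depend on it. The rounding removes this dependence with high probability.

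**Lemma 3.4.** For every constant $a\ge1$, the constants in Algorithm 1 can be chosen so that $N_j=O(\lambda_j^{-1}\log P)$ for $1\le j<J$ and the following holds. Fix a list $I$ at level $j$ and data $(b,c)$ with $\|c\|_\infty\le P^a$. Each statement below holds with probability at least $1-P^{-a}$ over the descendants of $I$ and the shifts.

1. For $j\ge1$, $\mathrm{Sample}_j(I,b,c)$ is within $P^{-a}$ of the solution of $\mathrm{VI}(I,\rho_{j-1},b,c)$.
2. For $j\ge1$, all iterates of $\mathrm{Prox}_j(I,b,c)$ have residual at most $P^{-a}$. For $j=J$ we assume $N_J\le P^a$.
3. For $j<J$, $\mathrm{Prox}_j(I,b,c)$ is within $P^{-a}$ of the solution of $\mathrm{VI}(I,\rho_j,b,c)$.

*Proof.* We use induction on $j$, for all $a$ at once. By Lemmas 2.4 and 2.5, the maps $H_i$ and $\Phi_i(\cdot,w^*)$ are bounded and Lipschitz, with constants that are fixed powers of $P$. Each level increases $\|c\|_\infty$ by $O(P)$.

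For $j=0$, the operator is Lipschitz and $\frac14$-strongly monotone. Projected fixed-point iteration therefore gives statement 3 with polynomially many oracle calls. Now let $j\ge1$.

*Statement 1.* Within one call of $\mathrm{Sample}_j$, the point $\tilde w$ is independent of the next child $I'$. The input $(I',b,c')$ is in turn independent of the positions drawn for the descendants of $I'$. So Lemma 3.3 applies, and so does statement 3 at level $j-1$.

Use that statement with error and failure probability at most the mesh $\delta$. Lemma 3.2 controls the effect of rounding the averages. Consequently, processing one child gives
$$\mathbb E\,\Phi_I(\tilde w_{\rm new},w^*)\le\tfrac12\mathbb E\,\Phi_I(\tilde w,w^*)+P^{C}\delta$$
with an absolute constant $C$. Take $\delta$ to be a sufficiently small power of $1/P$, and use $O(\log P)$ children. Markov's inequality and Lemma 2.4(1) give statement 1.

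*Statement 2.* Consider an ideal run of $\mathrm{Prox}_j$ in which $\mathrm{Sample}_j$ is replaced by the exact solution of its input. Keep the same shifts and the same rounding of averages, with the mesh $\delta$ of $\mathrm{Prox}_j$. The residuals of this run, for the unrounded data (8), are at most $P^{a+O(1)}\delta$. Choose $\delta$ so that this is at most $P^{-a}$.

The ideal run does not depend on the descendants of $I$. Hence statement 1, with any exponent $a'\ge a+O(1)$, applies to each of its $N_j$ inputs. For one such input, the rounded output of $\mathrm{Sample}_j$ differs from the ideal iterate with probability at most $P^{-a'}(1+\sqrt n/\delta)$.

Choose $a'$ so that the sum of these $N_j$ probabilities is at most $P^{-a}$. If no difference occurs, the actual run equals the ideal run, by induction on $t$.

*Statement 3.* Apply statement 2 with a larger exponent, and then Lemma 3.1(1). Note that $\lambda_j\ge1/P$. ∎

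**Theorem 3.5.** Let Assumptions 2.1 and 2.2 hold, and fix $J\ge1$. For every connected graph, every node $o$ and every $T\ge1$, an $\varepsilon$-solution of (1) can be found with probability at least $0.9$ in
$$\tilde O\left(\mathrm{rt}(\mathcal G)+T+\frac{D^{1/J}\,\Gamma_o(T)}{\varepsilon}\right)$$
rounds. The number of oracle calls is polynomial in $P$.

*Proof.* Take $N_J=\lceil2R^2/(\varepsilon\rho_{J-1})\rceil$. Lemma 3.4(2) and Lemma 3.1(2) give the accuracy. It remains to count rounds.

Any $\sigma_o(\ell,T)$ records can be delivered to $U(o,\ell)$ in $\mathrm{rt}(\mathcal G)+T$ rounds. To do so, route them to the starting nodes of an optimal gathering schedule, and then run that schedule. A level $j<J$ needs $\tilde O(\rho_j^2)\le\tilde O(\sigma_o(\ell_j,T))$ records. Level $J$ needs $m<6\sigma_o(\ell_J,T)$ records. So delivery takes $\tilde O(\mathrm{rt}(\mathcal G)+T)$ rounds.

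The total number of proximal iterations at level $j\ge1$ is
$$\tilde O\Big(N_J\prod_{j\le j'<J}\frac{\rho_{j'}}{\rho_{j'-1}}\Big)=\tilde O\Big(\frac1{\varepsilon\rho_{j-1}}\Big).$$
Each costs $\tilde O(\ell_j)$ rounds outside its calls to lower levels. We have $\ell_j\le2(D+1)^{1/J}(\ell_{j-1}+1)$ and $\ell_{j-1}<\ell_*$. Therefore
$$\frac{\ell_j}{\varepsilon\rho_{j-1}}\le D+\frac{2(D+1)^{1/J}\,\Gamma_o(T)}\varepsilon.$$
The final pipelined broadcast takes $\tilde O(D+N_J)$ rounds, which is within the same bound.

If $\ell_*=0$, deliver all records to $o$. It runs the iteration of Lemma 3.1(2) locally with $\rho=1/\varepsilon$, and broadcasts the $O(\log n)$ rounded iterates. ∎

### 3.4. Discussion for tori

Consider a torus of fixed dimension $\nu$ with equal sides, so that $m\asymp D^\nu$ and $\chi\asymp D^2$. Appendix A shows that
$$\sigma(\ell,T)\asymp\min\{m,\ T(\ell+1)^{\nu-1}\}\qquad(\ell<D\le T).\tag{12}$$
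Thus radius $\ell$ contributes about $(\ell+1)^{(3-\nu)/2}/\sqrt T$ to $\Gamma(T)$.

For $\nu\ge3$ the smallest radius dominates, and $\Gamma(T)\asymp T^{-1/2}$. For $\nu=2$ the largest admissible radius, $\ell\asymp m/T$, dominates, and $\Gamma(T)\asymp D/T$. Both formulas hold until $T$ is a constant fraction of $m$, and $\Gamma(m)=0$. Solving (2) gives the two torus rows of Table 1.

Every graph of maximum degree $\Delta$ satisfies $\min\{m,T+1\}\le\sigma_o(0,T)\le1+\Delta T$ (Appendix A). This gives the rows for the ring and the hypercube.

## 4. Lower bounds

Put $\bar\sigma(\ell,T)=\max_o\sigma_o(\ell,T)$. The next theorem allows nodes to compress, split or combine records in any way.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following holds in both the Euclidean and the simplex setup. Let $\mathcal G$ be connected, let $\bar\sigma(\ell,T)\le m/6$, and let $n\ge m^C$ be even. Consider a randomized $T$-round algorithm under Assumption 2.2 that makes at most $2^{\sqrt n}$ oracle calls per node. There is an instance satisfying Assumption 2.1 on which, with probability at least $0.9$, its duality gap exceeds
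$$\frac{c}{\log m\,\log n}\cdot\frac{\ell+1}{(T+\ell+1)\sqrt{\bar\sigma(\ell,T)}}.$$

The hard instance has only the variable $x$. It consists of chains whose links must be discovered in order, and each link belongs to a random one of $6\bar\sigma$ objectives. No ball of radius $\ell$ can obtain half of the corresponding records. So the computation must leave its current ball once in every $O(\log m)$ links, at a cost of at least $\ell+1$ rounds. The proof is in Appendix B.

**Corollary 4.2.** Let $\mathcal G$ be vertex-transitive, and fix $J\ge1$. An $\varepsilon$-solution can be found with probability at least $0.9$ in $\tilde O(D^{1/J}T_{\mathcal G}(\varepsilon))$ rounds. For even $n\ge m^C$, every algorithm with this guarantee and at most $2^{\sqrt n}$ calls per node needs $\Omega(T_{\mathcal G}(\varepsilon)/\log^2n)$ rounds.

*Proof.* For the upper bound, use Theorem 3.5 with $T=T_{\mathcal G}(\varepsilon)$.

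Suppose that $T$ rounds suffice. We claim that $2T\ge D$. Otherwise there are two disjoint balls of radius $T$. They have equal size, so a node $o$ hears nothing from at least half of the nodes. Take the set $\mathcal X$ of Appendix B and a balanced sign vector $\xi$. Give those nodes the objective $\pm\langle\xi,x\rangle$ with a common random sign, and give the other nodes zero. The output of $o$ then has gap at least $1/2$ with probability at least $1/2$. After the Euclidean rescaling, the gap still exceeds $1/4$. This proves the claim.

Now apply Theorem 4.1 with $2T$ rounds. Every admissible radius has $\ell+1\le D\le2T$, so $\Gamma(2T)=O(\varepsilon T\log^2n)$. Since $\Gamma$ is nonincreasing, (2) gives $T_{\mathcal G}(\varepsilon)=O(T\log^2n)$. ∎

## 5. Application to Wasserstein barycenters

Node $i$ holds a histogram $\mu_i$ in the simplex $\Delta_n$, and all nodes know a cost matrix $\mathbf C\ge0$. Let $\mathcal W(x,\mu)$ be the optimal transport cost, and let $\|\mathbf C\|_\infty$ be the largest entry of $\mathbf C$. The fixed-support WB problem is
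$$\min_{x\in\Delta_n}\frac1m\sum_{i=1}^m\mathcal W(x,\mu_i).$$

**Corollary 5.1.** Messages of $O(n\log(n/\varepsilon))$ bits suffice to find a barycenter with objective error at most $\varepsilon\|\mathbf C\|_\infty$, with probability at least $0.9$, within the round bound of Theorem 3.5. In particular, for every fixed $J$, the number of rounds is

- $\tilde O\big(D^{1/J}(D+\sqrt{D/\varepsilon})\big)$ on the two-dimensional torus;
- $\tilde O\big(D^{1/J}(D+\varepsilon^{-2/3})\big)$ on tori of fixed dimension at least three.

*Proof.* The function $\mathcal W$ is convex and $\|\mathbf C\|_\infty$-Lipschitz in each argument for the $\ell_1$-norm. Replace $\mu_i$ by a histogram $\mu_i'$ within distance $\varepsilon/4$ whose entries are multiples of $1/\lceil4n/\varepsilon\rceil$. This histogram is the record. Apply Theorem 3.5 with accuracy $\varepsilon/2$ to $f_i=\mathcal W(\cdot,\mu_i')/\|\mathbf C\|_\infty$. ∎

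For comparison, the algorithm of [1] with Chebyshev acceleration takes $\tilde O(\sqrt n\,D/\varepsilon)$ rounds on these networks. Its local steps are much cheaper than ours, which are convex quadratic programs.

## 6. Conclusion

When local objectives fit into a message, the round complexity on a vertex-transitive network is determined by how much data its balls can import. Three is the critical dimension for tori: from there on, diameter and accuracy enter additively, up to the factor $D^{1/J}$ and logarithms. The gain requires nodes to disclose their records to other nodes.

Three questions remain open. The first is whether $D^{1/J}$ can be replaced by a polylogarithm. The second is the complexity on graphs where no single center is best at all radii, since our two bounds may differ there. The third is whether Corollary 5.1 is optimal for barycenters themselves. Theorem 4.1 concerns high-dimensional objectives accessed through an oracle, so it does not settle this.

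## Appendix A. Routing estimates

**Gathering at one node.** Order the nodes other than $o$ by their distance from $o$. The $k$-th is at distance at most $k$. Send its packet along a shortest-path tree without pauses, so that it arrives in round $k$. Packets in motion are always at different depths, so they do not collide. Hence $\sigma_o(0,T)\ge\min\{m,T+1\}$. The bound $\sigma_o(0,T)\le1+\Delta T$ counts the edges at $o$.

**Permutations.** Let $\mathcal G$ be vertex-transitive. Following [17], send each packet through an independent uniform node, along uniformly random shortest paths. By symmetry, in each of the two phases the expected number of paths through a node is at most $D+1$. By the Chernoff bound, some choice has $O(D+\log m)$ paths through every node.

The theorem of [18] states that packets on simple paths of length at most $L$, with at most $K$ paths per edge, can be scheduled in $O(K+L)$ rounds. Hence $\mathrm{rt}(\mathcal G)=O(D+\log m)$.

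**Proof of (12).** A ball has $O((\ell+1)^\nu)$ nodes and $O((\ell+1)^{\nu-1})$ boundary edges. Since $\ell<T$, this gives the upper bound.

For the lower bound, the ball contains a cube $\{0,\dots,a-1\}^\nu$ with $a\asymp\ell+1$, after a translation. Take a cube $\{0,\dots,A-1\}^\nu$ with $A\ge a$. Move its packets into the small cube by reducing their coordinates modulo $a$, one coordinate at a time.

In each stage, a line carries at most $A\lceil A/a\rceil^{\nu-1}$ packets over distance at most $A$. So all $A^\nu$ packets arrive in $O(A^\nu/a^{\nu-1})$ rounds, and no rounds are needed if $A=a$. Choose the largest $A$ allowed by $T$ and by the side of the torus. ∎

## Appendix B. Proof of Theorem 4.1

We work with the $\ell_1$-norm on
$$\mathcal X=\{x\in\Delta_n:\ \|x\|_\infty\le2/n\}.$$
Here $\|x\|_2^2\le2/n$. Multiplying $x$ by $\sqrt{n/2}$ and dividing the objectives by $\sqrt2$ gives the Euclidean case.

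Put $\sigma=\bar\sigma(\ell,T)$. By Appendix A, $T<m$. Define
$$s=6\sigma,\qquad\beta=\lceil15\ln m\rceil,\qquad L=\beta\left(\left\lfloor\frac T{\ell+1}\right\rfloor+1\right),$$
$$\gamma=(6sL\ln n)^{-1/2},\qquad\eta=\frac\gamma{4L},\qquad\Lambda=\sqrt{24L\ln n},\qquad Q=m2^{\sqrt n}.$$
For large $C$, we have $s,L,1/\eta\le n^{1/8}$, and $n$ exceeds any prescribed absolute constant. We may assume that the algorithm respects its call limit and outputs a point of $\mathcal X$ whatever answers it receives.

**The random instance.** A *link* is a pair $(a,t)$ with $1\le a\le s$ and $1\le t\le L$. For each link, draw independently

- a vector $\xi_{a,t}=(\zeta,-\zeta)$, with $\zeta$ uniform in $\{\pm1\}^{n/2}$;
- a uniform group $\mathrm{gr}(a,t)\in\{1,\dots,s\}$.

Put $\xi_{a,0}=0$ and
$$\varphi_{a,t}(x)=\langle\xi_{a,t-1}-\xi_{a,t},x\rangle+\gamma\mathbf 1\{t=1\}-\eta.$$
For a set $A$ of links, let $\varphi_A=\sum_{e\in A}\varphi_e$. Let $\tilde\varphi_A$ be the affine function obtained from $\varphi_A$ by clipping each coordinate of its slope to $[-\Lambda,\Lambda]$. Define
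$$F_j(x)=\frac1\Lambda\max\{\tilde\varphi_A(x):\ A\text{ is a set of links of group }j\}.$$
The empty set is allowed. Each $F_j$ is convex and $1$-Lipschitz in $\ell_1$.

Choose $s$ distinct nonzero $B$-bit strings uniformly at random, and call them *keys*. The $j$-th key has objective $F_j$, and every other string has objective zero. Give each key to $\lfloor m/s\rfloor$ fixed nodes. Give the zero string to the remaining nodes.

We allow a stronger oracle. With key $j$, the caller supplies any proper closed convex function $\phi$ on $\mathcal X$. The oracle returns the minimizer of $F_j+\phi$ of least Euclidean norm, together with all affine pieces of $F_j$ active there. Taking $\phi$ to be the indicator of a point gives a first-order query. Taking
$$\phi(x_i)=\max_z\big[\langle z,x-x_i\rangle-\psi^x(z)/\rho\big]$$
gives a local response, because the maximizing $z$ is unique.

**Lemma B.1.** With probability at least $0.97$, both of the following hold.

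1. $|\tilde\varphi_A-\varphi_A|\le\eta/8$ on $\mathcal X$ for every set $A$ contained in one group.
2. There is $x^*\in\mathcal X$ with $F_j(x^*)=0$ for all $j$.

*Proof.* By the Chernoff bound, every group has at most $2L$ links, except with probability $se^{-L/3}\le m^{-4}$. Condition on such groups.

A coordinate of the slope of $\varphi_A$ is a sum of at most $4L$ independent signs. It is clipped with probability at most $2n^{-3}$. So $L$ or more of the first $n/2$ coordinates are clipped with probability at most $n^{-2L}$. Take a union bound over at most $s4^L$ sets. On the remaining event,
$$|\tilde\varphi_A-\varphi_A|\le2L\cdot4L\cdot\frac2n\le\frac\eta8.$$

Put $x^*=\frac1n(\mathbf 1+\gamma\sum_e\xi_e)$. By Hoeffding's inequality, $x^*\in\mathcal X$ except with probability $n^{-2}$. For each link $e$, the quantity $\langle\xi_e,x^*\rangle-\gamma$ is $2\gamma/n$ times a sum of at most $sLn/2$ independent signs. Its absolute value exceeds $\eta/4$ with probability at most $2e^{-n\eta^2/64}$.

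Outside these events, $\varphi_e(x^*)\le-\eta/2$ for every link. By part 1, the empty set then attains the maximum in each $F_j(x^*)$. ∎

**Auxiliary executions.** Define an execution $\mathsf E$ as follows. Each node carries a counter $\pi\in\{0,\dots,L\}^s$, which is initially zero and is invisible to the algorithm. Every message is tagged with its sender's counter, and the receiver takes the coordinatewise maximum.

When a node submits key $j$, each $\pi_a$ is incremented for as long as $\pi_a<L$ and $\mathrm{gr}(a,\pi_a+1)=j$. The oracle then answers for the truncation of $F_j$ that uses only links $(a,t)$ with $t\le\pi_a$.

Let $\mathsf E_{a,t}$ be the same execution, except that $\pi_a$ is never incremented beyond $t-1$. We use two facts.

- **(F1)** The execution $\mathsf E_{a,t}$ does not depend on $\xi_{a,t'}$ or $\mathrm{gr}(a,t')$ for $t'\ge t$.
- **(F2)** While a node has $\pi_a<t$ in $\mathsf E$, its history is the same in $\mathsf E$ and $\mathsf E_{a,t}$.

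The first holds by definition. The second follows by induction on time, because all messages received by such a node have tags with $\pi_a<t$.

**Lemma B.2.** Fix a node $o$. With probability at least $0.99$, for every link $(a,t)$, all points $x$ returned by the oracle in $\mathsf E_{a,t}$, and the output of $o$ there, satisfy $|\langle\xi_{a,t},x\rangle|\le\eta/4$. If this event and the event of Lemma B.1 hold, the actual execution coincides with $\mathsf E$.

*Proof.* By (F1), these at most $Q+1$ points are independent of $\xi_{a,t}$. By Hoeffding's inequality, the total failure probability is at most $2sL(Q+1)e^{-n\eta^2/64}\le0.01$.

Consider a call in $\mathsf E$ with key $j$, updated counter $\pi$ and answer $x$. Let $(a,t)$ be an omitted link of group $j$. The update rule implies $t\ge\pi_a+2$. By (F2), $x$ is also returned in $\mathsf E_{a,t-1}$ and in $\mathsf E_{a,t}$. Hence $\varphi_{a,t}(x)\le-\eta/2$.

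By Lemma B.1(1), if $A$ contains omitted links, then removing all of them increases $\tilde\varphi_A(x)$ by at least $\eta/4$. So $F_j$ and its truncation have the same value and the same active pieces at $x$. Since $F_j$ dominates its truncation, $x$ is also the least-norm minimizer of $F_j+\phi$. Thus every answer in $\mathsf E$ is the true answer. ∎

Let $K_{u,a,t}$ be the set of groups whose keys are submitted by nodes of $U(u,\ell)$ in $\mathsf E_{a,t}$.

**Lemma B.3.** With probability at least $0.99$, we have $|K_{u,a,t}|<s/2$ for all $u,a,t$.

*Proof.* Form the time-expanded network on the pairs $(v,\tau)$, where $v$ is a node and $0\le\tau\le T$. It has

- unit arcs from a source to every $(v,0)$;
- unit arcs $(v,\tau-1)\to(v',\tau)$ for adjacent $v,v'$;
- infinite arcs $(v,\tau-1)\to(v,\tau)$;
- infinite arcs from $(v,T)$ to a sink for $v\in U(u,\ell)$.

Its maximum flow is $\sigma_u(\ell,T)\le\sigma$. Let $\mathcal S$ be the sink side of a minimum cut. It contains $U(u,\ell)$ at all times, and it is entered by at most $\sigma$ arcs. Each of these carries an initial record or a tagged message, so at most $B+s\lceil\log_2(L+1)\rceil\le3B/2$ bits.

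Condition on all randomness except the keys. Fix arbitrary contents for the entering arcs, and simulate $\mathsf E_{a,t}$ on $\mathcal S$. The simulation submits at most $Q$ strings. It learns about the keys only by finding out which key, if any, each string equals.

Given the past, a new string is a key with probability at most $s/(2^B-1-Q)\le2s2^{-B}$. So the simulation finds $3\sigma=s/2$ keys with probability at most
$$(2sQ\,2^{-B})^{3\sigma}\le2^{-2B\sigma}.$$
There are at most $2^{3B\sigma/2}$ possible contents, and one of them is the true one. Hence $|K_{u,a,t}|\ge s/2$ with probability at most $2^{-B/2}$. A union bound over the $msL$ triples finishes the proof. ∎

**Lemma B.4.** With probability at least $0.98$, no counter $\pi_a$ reaches $L$ in $\mathsf E$.

*Proof.* Split $1,\dots,L$ into consecutive blocks of length $\beta$. Fix $u$, $a$ and a block. For $t$ in the block, consider the event that $|K_{u,a,t}|<s/2$ and $\mathrm{gr}(a,t)\in K_{u,a,t}$.

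Condition on everything except $\mathrm{gr}(a,t')$ for $t'\ge t$. By (F1), this determines $K_{u,a,t}$ and the earlier events, and the event for $t$ has conditional probability at most $1/2$. So all $\beta$ events occur with probability at most $2^{-\beta}$. There are at most $m^3$ choices of $u$, $a$ and the block. Together with Lemma B.3, this shows that with probability at least $0.98$,
$$\text{for all }u\text{ and }a,\text{ every block contains some }t\text{ with }\mathrm{gr}(a,t)\notin K_{u,a,t}.\tag{13}$$

Suppose that (13) holds and some $\pi_a$ reaches $L$. Tracing the counter backwards gives calls $c_1,\dots,c_L$, not necessarily distinct, such that $c_t$ raises $\pi_a$ from below $t$ to at least $t$. If $c_t$ is made at node $v_t$ after round $\tau_t$, then
$$\mathrm{dist}(v_{t-1},v_t)\le\tau_t-\tau_{t-1}.$$

The call $c_t$ uses the key of group $\mathrm{gr}(a,t)$. By (F2), it is also made in $\mathsf E_{a,t}$. Thus $v_t\in U(u,\ell)$ implies $\mathrm{gr}(a,t)\in K_{u,a,t}$.

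Take $u$ to be the location of the first call of a block. By (13), some call of that block lies outside $U(u,\ell)$. So each block lasts at least $\ell+1$ rounds. The total is at least $(\ell+1)L/\beta>T$, a contradiction. ∎

*Proof of Theorem 4.1.* With probability at least $0.9$, the events of Lemmas B.1, B.2 and B.4 all hold. By (F2), the output $\hat x$ of node $o$ is then also its output in every $\mathsf E_{a,L}$. Hence $\langle\xi_{a,L},\hat x\rangle\le\eta/4$ for all $a$.

In each $F_j$, take $A$ to be the whole group. The links of each chain telescope, so
$$\Lambda\sum_{j=1}^sF_j(\hat x)\ge\sum_{a=1}^s\big(\gamma-L\eta-\langle\xi_{a,L},\hat x\rangle\big)-\frac{s\eta}8\ge\frac{s\gamma}2.$$
Each $F_j$ has weight $\lfloor m/s\rfloor/m\ge1/(2s)$ in $f$, and $f(x^*)=0$. Therefore
$$f(\hat x)-f(x^*)\ge\frac\gamma{4\Lambda}=\frac1{48L\sqrt s\,\ln n}.$$
Substitute $s=6\sigma$ and $L\le\beta(T+\ell+1)/(\ell+1)$. By averaging, some fixed instance gives this bound with probability at least $0.9$ over the coins of the algorithm. ∎
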